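# Shallow Networks That Agree on Noise Agree Everywhere: Sharp Guarantees for Data-free Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free compression trains a compact student to imitate a teacher on synthetic inputs, then deploys it on real inputs that look nothing like them. We study when this is sound. Let the teacher and student have one hidden layer, with $k$ neurons and path norm $B$ in total. If their root mean square discrepancy on standard Gaussian noise is $\eta$, they differ by at most $3(kB\eta^2)^{1/3}+\eta$ at every point of the unit ball. This holds in every dimension, for all 1-Lipschitz activations, and without any separation or genericity assumption. The bound is sharp, and no other fixed synthetic distribution improves it beyond logarithmic factors.

An adversarial generator removes the dependence on the weights. For ReLU networks, line searches between pairs of noise samples find the worst-case discrepancy in $\mathbb R^d$ up to a factor $O(k\sqrt d\log^2k)$, in polynomial time. The exponent of $k$ is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The noise guarantee extends to deep networks distilled block by block. Without access to intermediate layers, both guarantees fail at two hidden layers.

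## 1 Introduction

Quantization and pruning make large networks cheap to run, but they usually need the training set to recover accuracy. When that set is private, a common substitute is to distill the large network (the teacher) into the compact one (the student) on synthetic inputs.

Zhu, Xu, Shafahi, Shu, Ghiasi and Goldstein [ZXS+20] obtained accurate binary and pruned networks in this way, using a generator that searches for inputs on which the two networks disagree. They proved convergence results for the resulting minimax problem. They also pointed out what those results leave unexplained: the generated images do not resemble the data, so why should the student be accurate on the data?

A generator that finds the global maximum of the discrepancy would settle the question, but that maximization is NP-hard. A change of measure does not help either, because real data may be singular with respect to the synthetic distribution. Lipschitz continuity alone converts mean square error into uniform error only with exponent $2/(d+2)$.

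What is needed is a *Remez-type inequality* for networks, which says that a network that is small on the synthetic inputs is small everywhere. Its constants must not grow exponentially with the dimension or the width. It must also tolerate nearly parallel neurons of opposite sign, since the difference between a teacher and a good student typically contains such pairs.

### Contributions

- We prove a dimension-free Remez-type inequality for all networks with one hidden layer (Theorem 4.1). As a result, polynomially many noise samples certify a student on all bounded inputs, however it was quantized, pruned or trained.
- We show that one-dimensional adversarial search gives a bound that is linear in the observed discrepancy and independent of the weights (Theorem 4.4). To our knowledge this is the first efficient polynomial-factor approximation of the uniform distance between two arbitrary shallow ReLU networks.
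- We prove that alternating optimization with this generator converges, up to that factor, to the best worst-case error available to pruning by scaling factors (Corollary 4.5).
- We prove matching lower bounds. Gaussian noise is optimal among fixed distributions up to logarithms, and line search has the optimal exponent of $k$ among efficient generators (Theorems 5.1 and 5.2).

## 2 Related Works

**Data-free Knowledge Transfer.** Adversarial generators were used for distillation in [MS19, FSS+19] and for compression in [CCEL20, ZXS+20]. The minimax value bounds the error on real data if the inner maximum is attained, which is not guaranteed. Distillation on Gaussian noise was studied empirically in [RM22]. Uniform guarantees are known for particular constructions, such as coresets [MOB+20] and derivative matching [WWZ26]. Ours apply to every student that passes a test on synthetic inputs.

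**Uniform Accuracy from Samples.** Berner, Grohs and Voigtlaender [BGV23] showed that uniform accuracy can require exponentially many samples for ReLU networks with two or more hidden layers. Grohs and Trödler [GT26] control the uniform distance between tanh networks by finitely many samples, on compact sets of regular parameters. Query algorithms recover shallow networks under general position or separation assumptions [DG23, Liu25]. The algorithm of [CKM21] needs neither assumption, but its guarantee is in Gaussian mean square. Transfer inequalities are known for low-degree polynomials [KZZ24], and pointwise bounds for univariate exponential sums [CKPS16]. We know of no earlier polynomial bound for arbitrary shallow networks.

**Verification.** Deciding whether a shallow ReLU network takes a positive value is NP-complete [FGS25], so its signed maximum cannot be approximated within any factor. See [Sol26] for hardness under parameter noise. We show that the maximum *absolute* value behaves differently.

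**Techniques.** We use the standard inequality between trace, rank and Frobenius norm (see [Alo09]). Tensor flattenings of shallow networks appear in [BLN21]. Our Lemma B.1 follows the random-line idea of [CKM21] and the projection argument for atomic measures in [DWYZ23]. It loses a large power of $k$, and we use it only to discard negligible terms. The gap amplification in Theorem 5.2 follows the idea of Feige and Reichman [FR06].

## 3 Data-free Transfer from Noise

### 3.1 Teacher, Student and Discrepancy

Throughout, $|\cdot|$ is the Euclidean norm, $\sigma(t)=\max(t,0)$, and $C$ denotes absolute constants. A *shallow network with $k$ neurons* is a map

$$f(x)=c+\sum_{i=1}^k a_i\,\sigma_i(\langle w_i,x\rangle+b_i),\qquad x\in\mathbb R^d,$$

where each $\sigma_i$ is 1-Lipschitz and $c,a_i$ may be vectors. Its *path norm* is $B=\sum_i|a_i||w_i|$. It is a *ReLU network* if every $\sigma_i=\sigma$, and it is *bias-free* if $c$ and all $b_i$ vanish.

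We take $f=T-S$, the difference between the logits of the teacher and the student. Widths and path norms add. A bound on $\sup_{|x|\le R}|f(x)|$ bounds the error on every data distribution supported in that ball. We make no assumption about how $S$ was obtained.

### 3.2 Two Generators

The *noise generator* outputs $x\sim\mathcal N(0,R^2I)$. It does not look at the networks.

The *line-search generator* applies to bias-free ReLU networks and proceeds as follows.

1. Draw independent $X,Y\sim\mathcal N(0,I)$.
2. Find the points of the segment $[X,Y]$ at which some neuron changes sign.
3. Among these points and the two endpoints, return one that maximizes $|f|$.

Since $|f|$ is convex between consecutive breakpoints, this maximizes $|f|$ on the segment with at most $k+2$ evaluations.

Biases can be absorbed into an extra input coordinate, which the generator then also varies. The maximum over the unit sphere in that space bounds $|f(x)|/\sqrt{1+|x|^2}$ for every original input $x$.

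## 4 Accuracy and Convergence Analysis

We state the guarantees here and prove them in Appendices A and B.

### 4.1 Gaussian Noise

**Theorem 4.1 (Agreement on noise implies agreement everywhere).** *Let $f$ be a shallow network with $k$ neurons and path norm $B$, in any dimension. Let $\eta^2=\mathbb E|f(x)|^2$ for $x\sim\mathcal N(0,R^2I)$. Then*

$$\sup_{|x|\le R}|f(x)|\;\le\;3\,(kBR\,\eta^2)^{1/3}+\eta .$$

The noise concentrates near the sphere of radius $R\sqrt d$. In high dimension it essentially never visits the ball on which the conclusion holds. The bound is informative once $\eta$ is small compared with $BR/\sqrt k$, and Theorem 5.1 shows that this requirement is necessary.

The proof also covers sums of $k$ Lipschitz functions that each depend on at most $r$ linear forms. An example is a network of any depth in which each last hidden unit depends on at most $r$ first-layer neurons. If the Lipschitz constants sum to $B$ and $R=1$, then

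$$\sup_{|x|\le1}|f(x)|\le \sqrt r\,B\delta+2\sqrt k\,\delta^{-r}\eta\qquad\text{for all }\delta\in(0,1]. \tag{1}$$

Finitely many samples suffice, even when the student is fitted to those samples.

**Corollary 4.2.** *Let $0<\varepsilon\le B$. Draw $N=\widetilde O\big(k^2d(B/\varepsilon)^3\big)$ standard Gaussian inputs, where $\widetilde O$ hides logarithms of $k$, $d$, $B/\varepsilon$ and $1/\beta$. With probability $1-\beta$, the following holds for all scalar ReLU networks $f$ with $k$ neurons and path norm at most $B$. If $|f|\le\varepsilon^{3/2}/(16\sqrt{kB})$ on the samples, then $|f|\le\varepsilon$ on the unit ball.*

Deep networks can be certified by injecting noise at the input of each block.

**Corollary 4.3.** *Let $T=T_J\circ\dots\circ T_1$ and $S=S_J\circ\dots\circ S_1$. Suppose $T_j-S_j$ is a shallow network with $k_j$ neurons and path norm $B_j$ (identical skip connections cancel). Let $R_j$ bound the norm of the input to $S_j$ as $x$ ranges over a domain $\Omega$. Let $\eta_j$ be the root mean square of $T_j-S_j$ on $\mathcal N(0,R_j^2I)$. Then*

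$$\sup_{x\in\Omega}|T(x)-S(x)|\le\sum_{j=1}^J\operatorname{Lip}(T_J\circ\dots\circ T_{j+1})\,\big(3(k_jB_jR_j\eta_j^2)^{1/3}+\eta_j\big).$$

### 4.2 Adversarial Line Search

The path norm enters Theorem 4.1 because large weights can confine the discrepancy to thin slabs, which noise misses. A segment crosses a slab however thin it is. The next theorem shows that this advantage survives all cancellations between neurons.

**Theorem 4.4 (Line search approximates the best response).** *Let $f$ be a bias-free ReLU network with $k\ge2$ neurons and arbitrary real weights. Let $M=\max_{|x|=1}|f(x)|$. Then*

$$\Pr\Big[\max_{x\in[X,Y]}|f(x)|\ \ge\ \frac{M}{Ck\log^{3/2}k}\Big]\ \ge\ k^{-C}.$$

*Consequently, $\lceil k^{C}\log(1/\beta)\rceil$ line searches yield, with probability $1-\beta$, a unit vector $x$ with*

$$|f(x)|\ge M/\kappa,\qquad \kappa=Ck\sqrt d\,\log^2k .$$

This gives a guarantee for alternating optimization in terms of the error on all inputs. Let $T(x)=\sum_ia_i\sigma(\langle w_i,x\rangle)$. As in [ZXS+20], prune with scaling factors:

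$$S_s(x)=\sum_is_ia_i\sigma(\langle w_i,x\rangle).$$

Restrict $s$ to a compact convex set $\mathcal C$ of diameter $D$, such as an $\ell_1$ ball. Put $G^2=\sum_i|a_i|^2|w_i|^2$ and $\Delta(s)=\max_{|x|=1}|T(x)-S_s(x)|$.

At step $t\le l$, the generator returns a unit vector $x_t$ from Theorem 4.4, with failure probability $\beta/l$. The student then takes a projected subgradient step of size $D/(G\sqrt t)$ on $s\mapsto|T(x_t)-S_s(x_t)|$.

**Corollary 4.5.** *With probability $1-\beta$, the average iterate $\bar s$ after $l$ steps satisfies*

$$\Delta(\bar s)\le\kappa\Big(\min_{s\in\mathcal C}\Delta(s)+\frac{3DG}{2\sqrt l}\Big).$$

Each generator step takes polynomial time. The generator's objective is not assumed to be smooth, concave or Polyak–Łojasiewicz.

## 5 Limits of Data-free Transfer

The proofs for this section are in Appendix C. First, no fixed distribution is a substantially better test than Gaussian noise, however realistic its samples are.

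**Theorem 5.1.**

*(a) Let $k$ be divisible by 3, $d\ge k/3$ and $B\ge4$. Some ReLU network with $k$ neurons and path norm $B$ has $f(0)\ge0.6$ and $\mathbb E_{\mathcal N(0,I)}f^2\le3.2/(kB)$.*

*(b) Let $q=\lceil\log_2(kB)\rceil\ge1$, and suppose $d\ge q$, $k\ge2q+3$ and $B\ge500q^2$. For every probability measure $\mu$ on $\mathbb R^d$, some ReLU network with at most $k$ neurons and path norm at most $B$ has*

$$\sup_{|x|\le1}|f(x)|\ge1,\qquad \mathbb E_\mu f^2\le \frac{Cq^{7/2}}{kB}.$$

Second, no efficient generator has a better exponent of $k$ than line search. This includes neural generators trained for polynomial time.

**Theorem 5.2.** *Fix $\varepsilon>0$ and $A>0$. Suppose a randomized polynomial-time algorithm, given any bias-free ReLU network with rational weights, finds with probability $2/3$ a point $x\ne0$ with*

$$\frac{|f(x)|}{|x|}\ge \frac{M}{k^{1-\varepsilon}d^{A}}.$$

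*Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Finally, the large norm of the noise and the restriction on depth are both necessary. These observations are elementary. Part (b) uses the bump argument of [BGV23], and part (c) also follows from [FGS25].

**Proposition 5.3.**

*(a) Consider any algorithm that makes $N$ adaptive value queries of norm at most $\rho$. For some unit vector $w$, with probability at least $1-Ne^{-d/(8\rho^2)}$, it receives only zeros from the neuron $\sigma(\langle w,x\rangle-\frac12)$.*

*(b) For every probability measure $\mu$ on $\mathbb R^d$, some ReLU network with two hidden layers, $2d+1$ neurons and weights at most $\sqrt d$ equals 1 at a unit vector and vanishes outside a set of $\mu$-measure at most $2^{-d}$.*

*(c) With two hidden layers, no polynomial-time generator achieves any finite approximation factor, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

By (a), a black-box method with polynomially many queries must use inputs about $\sqrt{d/\log d}$ times larger than the data in order to guarantee uniform accuracy. In this sense the synthetic inputs have to be unnatural.

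## 6 Conclusion

For networks with one hidden layer, a student that matches its teacher closely enough on synthetic inputs matches it on all inputs. Gaussian noise gives an optimal cube-root bound. Adversarial line search gives a linear, weight-free bound with the optimal exponent of the width. This answers the question of [ZXS+20] for shallow networks, and for deep networks distilled block by block.

The results concern logit discrepancies and the two generators of Section 3. They do not show that a trained neural generator does as well as line search. They also do not explain end-to-end distillation of deep networks. By Proposition 5.3, an explanation of that case must use properties of trained networks beyond their size and weight magnitudes.

## Appendix A. Proofs for Gaussian Noise

Below, $Z$ is a standard Gaussian vector and $\xi$ is a standard Gaussian scalar. A *ridge function* is a function of one linear form.

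### A.1 Key Lemma

**Lemma A.1 (Trace inequality).** *Let $g(z)=\sum_{i=1}^kg_i(\langle w_i,z\rangle)$, where $|w_i|=1$ and $\mathbb E g_i(\xi)^2<\infty$. For $0<\delta\le1$,*

$$\big(\mathbb E\,g(\delta Z)\big)^2\le\frac k\delta\,\mathbb E\,g(Z)^2 .$$

*Proof.* Expand $g_i=\sum_nc_{i,n}h_n$ in the orthonormal Hermite polynomials. We use the standard identities

$$\mathbb E\,h_n(\langle w,Z\rangle)h_{n'}(\langle w',Z\rangle)=\mathbf 1_{n=n'}\langle w,w'\rangle^n,$$

$$\mathbb E\,h_{2m}(\delta\xi)=\lambda_m:=(\delta^2-1)^m\,2^{-m}\binom{2m}{m}^{1/2}.$$

Odd Hermite polynomials have mean zero at $\delta\xi$. Define the symmetric matrices

$$A_m=\sum_{i=1}^kc_{i,2m}\,(w_i^{\otimes m})(w_i^{\otimes m})^\top .$$

Then $\operatorname{tr}A_m=\sum_ic_{i,2m}$. Moreover, $\|A_m\|_F^2=\sum_{i,j}c_{i,2m}c_{j,2m}\langle w_i,w_j\rangle^{2m}$ is the squared norm of the degree-$2m$ Hermite component of $g$. The density of $\delta\xi$ with respect to $\xi$ is bounded, so we may take expectations term by term. This gives

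$$\mathbb E\,g(\delta Z)=\sum_m\lambda_m\operatorname{tr}A_m,\qquad \sum_m\|A_m\|_F^2\le\mathbb E\,g(Z)^2 .$$

Each $A_m$ has rank at most $k$, so $(\operatorname{tr}A_m)^2\le k\|A_m\|_F^2$. Finally,

$$\sum_m\lambda_m^2=\big(1-(1-\delta^2)^2\big)^{-1/2}\le1/\delta .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Main Proofs

**Proof of Theorem 4.1.** By rescaling, assume $R=1$. Fix $x_0$ with $|x_0|\le1$. By projecting the output onto the direction of $f(x_0)$, assume that $f$ is scalar.

Write $x_0=be$ with $|e|=1$ and $b\in[0,1]$, and let $\Sigma=I-\frac12ee^\top$. With $t=\langle e,x\rangle$, the density of $\mathcal N(x_0,\Sigma)$ with respect to $\mathcal N(0,I)$ is

$$\sqrt2\,e^{-(t-b)^2+t^2/2}\le\sqrt2\,e^{b^2}<4 .$$

So $g(z)=f(x_0+\Sigma^{1/2}z)$ has $\mathbb Eg(Z)^2\le4\eta^2$. It is a sum of $k$ ridge functions, with the constant absorbed into one of them. Also $|g(0)-\mathbb Eg(\delta Z)|\le B\delta$. Lemma A.1 gives

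$$|f(x_0)|\le B\delta+2\eta\sqrt{k/\delta}\qquad(0<\delta\le1).$$

If $k\eta^2<B^2$, take $\delta=(k\eta^2/B^2)^{1/3}$, or let $\delta\to0$ when $\eta=0$. The right side becomes $3(kB\eta^2)^{1/3}$.

Otherwise $B\le(kB\eta^2)^{1/3}$, and

$$|f(x_0)|\le\mathbb E|f(Z)|+\sum_i|a_i|\,\mathbb E|\langle w_i,Z-x_0\rangle|\le\eta+\sqrt2B .\qquad∎$$

**Proof of (1).** Suppose the $i$-th summand of $g$ depends only on the projection onto a subspace $E_i$ of dimension at most $r$. Its degree-$n$ Hermite component is a finite linear combination of the functions $h_n(\langle w,z\rangle)$ with unit $w\in E_i$.

The proof of Lemma A.1 therefore applies, except that the range of $A_m$ now lies in $\sum_i\operatorname{Sym}^m(E_i)$. Hence $\operatorname{rank}A_m\le k\binom{m+r-1}{m}$, and

$$\sum_m\lambda_m^2\binom{m+r-1}{m}\le\big(1-(1-\delta^2)^2\big)^{-r}\le\delta^{-2r}.$$

Since $|g(0)-\mathbb Eg(\delta Z)|\le\sqrt rB\delta$, the claim follows as above. ∎

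**Proof of Corollary 4.2.** Let $\tau=\varepsilon^{3/2}/(16\sqrt{kB})$. The sets $\{|f|>\tau\}$ have VC dimension $V=O(kd\log(2kd))$ [BHLM19]. Let $p\le\frac12$. By the net theorem [HW87], a sample of size $C(V\log(1/p)+\log(1/\beta))/p$ meets every such set of measure greater than $p$, with probability $1-\beta$.

Any $f$ that passes the test then has $\Pr[|f(Z)|>\tau]\le p$. Since $f$ is $B$-Lipschitz, Gaussian concentration about the median gives

$$\Pr[|f(Z)|>\tau+Bt]\le\min(p,e^{-t^2/2}).$$

Integrating, $\eta\le\tau+B\sqrt{2p\log(e/p)}$. Choose $p=\widetilde\Theta(\varepsilon^3/(kB^3))$ so that $\eta\le2\tau$. Theorem 4.1 then gives $\sup_{|x|\le1}|f|\le3\varepsilon/4+\varepsilon/8$. ∎

**Proof of Corollary 4.3.** Replace the blocks of $T$ by those of $S$ one at a time, from first to last. The $j$-th replacement changes the output by at most $\operatorname{Lip}(T_J\circ\dots\circ T_{j+1})\sup_{|y|\le R_j}|T_j(y)-S_j(y)|$. Apply Theorem 4.1 to each term. ∎

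## Appendix B. Proofs for Adversarial Line Search

Assume $M>0$ and fix a unit vector $x_0$ with $|f(x_0)|=M$. As before, we may take $f$ scalar. Restricting to the span of the weights, we may assume $d\le k$.

Use $\sigma(t)=(t+|t|)/2$ and merge parallel neurons to write

$$f(x)=\langle v,x\rangle+\sum_{i\in I}a_i|\langle w_i,x\rangle|,\qquad 1\le|I|\le k,$$

where the $w_i$ are pairwise non-parallel unit vectors. Zero coefficients are allowed. Put

$$\operatorname{dist}(i,j)=\min_\pm|w_i\pm w_j|.$$

The sine of the angle between $w_i$ and $w_j$ is at least $\operatorname{dist}(i,j)/\sqrt2$. We write $\mathrm{poly}$ for a quantity bounded by $Ck^C$. It never depends on the parameters $P$, $p$ and $\delta$ introduced below.

The plan is to split $f(x_0)$ over dyadic scales and apply Lemma A.1 at each scale. There are infinitely many scales, but only $O(k\log k)$ pairs of a scale and a cluster of neurons turn out to matter.

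### B.1 Key Lemmas

**Lemma B.1 (Mass of a separated cluster).** *Let $J\subseteq I$ and $0<\ell\le2$. Suppose $\operatorname{dist}(i,j)\ge\ell$ for all $i\in J$ and $j\notin J$. Then $\big|\sum_{i\in J}a_i\big|\le\mathrm{poly}\cdot M/\ell$.*

*Proof.* For Gaussian $X,Y$, put $u_i=\langle w_i,X\rangle$ and $y_i=\langle w_i,Y\rangle$. The variable $u_iy_j-u_jy_i$ is the sine of the angle between $w_i$ and $w_j$ times a $2\times2$ Gaussian determinant. That determinant has density $\frac12e^{-|t|}$. A union bound, with total failure probability at most $\frac29+\frac15+\frac18$, shows that we can fix $X,Y$ with

$$|X|,|Y|\le3\sqrt k,\qquad|y_i|\ge\frac1{4k},\qquad|u_iy_j-u_jy_i|\ge\frac{\operatorname{dist}(i,j)}{4\sqrt2\,k^2}.$$

The even part of $f$, restricted to the line $X+tY$, is

$$F(t)=\sum_ia_i|y_i||t-t_i|,\qquad t_i=-u_i/y_i.$$

Here $|t_i|\le12k^{3/2}$ and $|t_i-t_j|\ge\operatorname{dist}(i,j)/(51k^3)$.

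Set $\varphi(t_i)=\mathbf 1_{i\in J}/|y_i|$. Then $|\varphi(t_i)-\varphi(t_j)|\le Ck^{5/2}\operatorname{dist}(i,j)/\ell$. Interpolate linearly, and let $\varphi$ fall linearly to zero over a unit interval at each end. The resulting function has at most $k+2$ breakpoints, and its slopes are at most $\mathrm{poly}/\ell$. On its support, $|F|\le Ck^2M$. Integrating by parts twice, with second derivatives understood as measures,

$$2\Big|\sum_{i\in J}a_i\Big|=\Big|\int\varphi\,F''\Big|=\Big|\int F\,\varphi''\Big|\le\mathrm{poly}\cdot M/\ell .\qquad∎$$

Let $X_\theta=X\cos\theta+Y\sin\theta$, where $X,Y$ are independent standard Gaussian vectors.

**Lemma B.2 (Energy in a slab).** *Suppose $\Pr[\max_\theta|f(X_\theta)|>H]\le p$, and put $\bar H^2=H^2+kM^2p^{1/9}$. Let $x\sim\mathcal N(x_0,s^2I)$ with $1\le s\le2$. For every unit $w$ and every $t>0$,*

$$\mathbb Ef(x)^2\le C\bar H^2,\qquad \mathbb E\big[f(x)^2\,\mathbf 1_{|\langle w,x\rangle|\le t}\big]\le Ct\bar H^2 .$$

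*Proof.* By homogeneity, it suffices to treat $s=1$ with a mean $x_1$ of norm at most 1. The event $|f(x)|\le H$ contributes at most $tH^2$ to the second expectation.

For the complementary event, change measure to $\mathcal N(0,I)$, at the cost of a factor at most $e^{\langle x_1,x\rangle}$. Realize that Gaussian as $X_\theta$ with $\theta$ uniform. Write $R_w=(\langle w,X\rangle^2+\langle w,Y\rangle^2)^{1/2}$. The fraction of angles with $|\langle w,X_\theta\rangle|\le t$ is at most $t/R_w$. So this event contributes at most

$$M^2\,\mathbb E\Big[\mathbf 1_{\max_\theta|f(X_\theta)|>H}\cdot e^{R_{x_1}}\cdot(|X|^2+|Y|^2)\cdot\frac t{R_w}\Big].$$

Apply Hölder's inequality with exponents $9,9,9,\frac32$. Since $\mathbb ER_w^{-3/2}<\infty$ and $d\le k$, the result is at most $CtkM^2p^{1/9}$.

The first bound follows in the same way, without the factor $t/R_w$. ∎

### B.2 Main Proofs

**Proof of Theorem 4.4.** Let $H$, $p$ and $\bar H$ be as in Lemma B.2. Let $P\ge k^2$ be chosen later, and put $L=2\log P$. In this proof, $\|\cdot\|$ is the norm of $L^2(\mathcal N(x_0,I))$.

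*Step 1: scales.* Let $f_\delta(x)=\mathbb Ef(x+\delta Z)$. For $\delta\in\{2^{-2},2^{-3},\dots\}$, define

$$G_\delta(x)=f_\delta(x)-f_{\sqrt7\delta}(x)=\sum_ia_i\,\delta\,\psi(\langle w_i,x\rangle/\delta),$$

where $\psi(t)=\mathbb E|t+\xi|-\mathbb E|t+\sqrt7\xi|$.

Both $\psi$ and $\Psi(t)=\mathbb E\psi(t+\xi)$ are even. They and their first two derivatives are bounded by $Ce^{-|t|}$. In particular, $|\Psi'(t)|\le C\min(|t|,1/|t|)$.

Since $\mathbb EG_\delta(x_0+\delta Z)=f_{\sqrt2\delta}(x_0)-f_{2\sqrt2\delta}(x_0)$, the sum over scales telescopes:

$$f(x_0)=f_{1/\sqrt2}(x_0)+\sum_\delta\mathbb E\,G_\delta(x_0+\delta Z). \tag{2}$$

By Lemmas A.1 and B.2, the first term has modulus at most $C\sqrt k\,\bar H$.

*Step 2: cells.* Take a rooted minimum spanning tree of $(I,\operatorname{dist})$, and let $\pi(i)$ be the parent of $i$. Choose the signs of the $w_i$ so that the edge above $i$ has length $\ell_i=|w_i-w_{\pi(i)}|$. Give the root an extra edge of length 1 with no other endpoint.

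Let $m_i$ be the sum of the $a_j$ over the subtree of $i$. In a minimum spanning tree, the shortest distance across any cut is attained by a tree edge. So Lemma B.1 gives

$$|m_i|\,\ell_i\le\mathrm{poly}\cdot M\qquad(i\in I). \tag{3}$$

Put $b_i=\langle w_i,x_0\rangle$. At scale $\delta$, *mark* the following vertices:

- every endpoint of an edge whose length lies in $[\delta/P,\delta P]$;
- every $i$ with $|b_i|\in[\delta/P,\delta P]$.

Delete all edges of length at least $\delta/P$, and call the remaining components *cells*. A cell is *active* if it contains a marked vertex, and *quiet* otherwise.

Let $n_\delta$ be the number of active cells. Each number $\ell_i$ or $|b_i|$ lies in $[\delta/P,\delta P]$ for $O(L)$ scales, so

$$\sum_\delta n_\delta\le CkL. \tag{4}$$

Every cell has diameter at most $k\delta/P$. Every edge leaving a quiet cell is longer than $\delta P$. Hence a quiet cell is at distance more than $\delta P$ from every other cell.

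*Step 3: expansion in a cell.* Fix $\delta$ and a cell $Q$. Let $w_Q$ be the vector at its top vertex. Write

$$t_Q=\langle w_Q,x\rangle/\delta,\qquad m_Q=\sum_{i\in Q}a_i.$$

For each vertex $i\in Q$ other than the top, let $m_i'$ be the sum of the $a_j$ over the part of $Q$ in the subtree of $i$. It differs from $m_i$ by terms $m_j$ attached to edges leaving $Q$, and those edges are longer than $\ell_i$. So (3) gives

$$|m_i'|\,\ell_i\le\mathrm{poly}\cdot M,\qquad |m_Q|\,\delta\le\mathrm{poly}\cdot M\mu_Q,\qquad\mu_Q:=\sum_{e\text{ leaving }Q}\frac\delta{\ell_e}.$$

We have $\mu_Q\le kP$ for every cell, and $\mu_Q\le k/P$ for a quiet cell.

Let $G_Q$ be the part of $G_\delta$ that comes from $Q$. Summation by parts along the tree gives

$$G_Q(x)=m_Q\delta\psi(t_Q)+\sum_{i}m_i'\,\delta\big[\psi(\langle w_i,x\rangle/\delta)-\psi(\langle w_{\pi(i)},x\rangle/\delta)\big], \tag{5}$$

where the sum is over the vertices of $Q$ other than the top. Its first-order approximation is

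$$\widetilde G_Q(x)=m_Q\delta\psi(t_Q)+\psi'(t_Q)\langle v_Q,x\rangle,\qquad v_Q=\sum_im_i'(w_i-w_{\pi(i)}).$$

Let $\Xi(x)=(1+|x|)^2e^{|x|/k}$. Every argument of $\psi$ in (5) is within $k|x|/P\le|x|/k$ of $t_Q$. The mean value theorem therefore gives

$$|G_Q|\le\mathrm{poly}\cdot M(1+\mu_Q)\,\Xi\,e^{-|t_Q|},\qquad|G_Q-\widetilde G_Q|\le\mathrm{poly}\cdot\frac MP\,\Xi\,e^{-|t_Q|}. \tag{6}$$

*Step 4: quiet cells.* The contribution of $Q$ to (2) is the right side of (5) at $x=x_0$, with $\Psi$ in place of $\psi$. Suppose $Q$ is quiet.

The first term is at most $\mathrm{poly}\cdot M\mu_Q$. An edge $e$ leaves a quiet cell only at scales $\delta<\ell_e/P$, and it leaves at most two cells at each scale. By a geometric series, these terms sum to at most $\mathrm{poly}\cdot M/P$ over all scales and all quiet cells.

Next consider an edge inside $Q$. The numbers $b_i$ and $b_{\pi(i)}$ differ by less than $\delta/P$, and neither has modulus in $[\delta/P,\delta P]$. So either both have modulus below $\delta/P$, or both have modulus above $\delta P$ and the same sign. The term of this edge is thus at most

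$$\mathrm{poly}\cdot M\sum_{j\in\{i,\pi(i)\}}\min\big(|b_j|/\delta,\ \delta/|b_j|\big).$$

Each minimum sums to at most $C/P$ over the scales with $|b_j|\notin[\delta/P,\delta P]$.

Altogether, the quiet cells contribute at most $\mathrm{poly}\cdot M/P$ to (2).

*Step 5: active cells.* Fix a scale with $n_\delta\ge1$. Let $\mathcal S$ be the union of the slabs $\{|t_Q|\le L\}$ over the active cells. We first show that

$$\|G_\delta\mathbf 1_{\mathcal S}\|^2\le Cn_\delta\,\delta L\,\bar H^2. \tag{7}$$

Let $x\sim\mathcal N(x_0,I)$ and $x'=x+\delta'Z$, where $\delta'\in\{\delta,\sqrt7\delta\}$. Put $u=\langle w_Q,x'\rangle$. Given $x'$, the variable $\langle w_Q,x\rangle$ is Gaussian. Its variance is at most $7\delta^2$, and its mean has modulus at least $|u|/2-2\delta$. Hence

$$\Pr\big[|t_Q|\le L\mid x'\big]\le Ce^{-|u|/(2\delta L)}.$$

Write the right side as a mixture of indicators of slabs. Jensen's inequality and Lemma B.2 then give

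$$\mathbb E\big[f_{\delta'}(x)^2\mathbf 1_{|t_Q|\le L}\big]\le C\,\mathbb E\big[f(x')^2e^{-|u|/(2\delta L)}\big]\le C\delta L\bar H^2 .$$

Summing over the active cells proves (7).

Next we compare $G_\delta\mathbf 1_{\mathcal S}$ with $\widetilde G=\sum_{Q\text{ active}}\widetilde G_Q$. Let $x^\parallel$ be the projection of $x$ onto a fixed subspace of dimension one or two, and let $x^\perp=x-x^\parallel$. For every $h\ge0$ on that subspace,

$$\mathbb E\big[\Xi(x)^2h(x^\parallel)\big]\le\mathrm{poly}\cdot\int h,$$

where the integral is with respect to Lebesgue measure. Indeed, $\Xi(x)\le\Xi(x^\parallel)\Xi(x^\perp)$, the two projections are independent, $\mathbb E\,\Xi(x^\perp)^2\le\mathrm{poly}$, and $\Xi^2$ times the density of $x^\parallel$ is bounded.

Combining this with (6) gives three estimates.

- For an active cell, $\|G_Q-\widetilde G_Q\|^2\le\mathrm{poly}\cdot M^2\delta/P^2$.
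- For an active cell, $\|G_Q\mathbf 1_{|t_Q|>L}\|^2\le\mathrm{poly}\cdot M^2P^2\delta e^{-2L}=\mathrm{poly}\cdot M^2\delta/P^2$.
- For a quiet cell $Q$ and an active cell $Q'$, the sine of the angle between $w_Q$ and $w_{Q'}$ is at least $\delta P/\sqrt2$. So $\|G_Q\mathbf 1_{|t_{Q'}|\le L}\|^2\le\mathrm{poly}\cdot M^2L\delta^2/(\delta P)$.

These estimates and (7) yield

$$\|\widetilde G\|\le C\sqrt{n_\delta\delta L}\,\bar H+\mathrm{poly}\cdot M\sqrt{\delta L/P}.$$

Now observe that, in the norm $\|\cdot\|$,

$$\psi'(t_Q)\langle v_Q,x\rangle=\lim_{\epsilon\to0}\frac\delta\epsilon\big[\psi(\langle w_Q+\epsilon v_Q,x\rangle/\delta)-\psi(t_Q)\big].$$

So $\widetilde G$ is a limit of sums of $2n_\delta$ ridge functions. Both sides of Lemma A.1 are continuous in this norm. Therefore

$$\big|\mathbb E\,\widetilde G(x_0+\delta Z)\big|\le\sqrt{2n_\delta/\delta}\,\|\widetilde G\|\le Cn_\delta\sqrt L\,\bar H+\mathrm{poly}\cdot M\sqrt{L/P}.$$

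By (6), replacing $\widetilde G$ by $\sum_{Q\text{ active}}G_Q$ changes the left side by at most $\mathrm{poly}\cdot M/P$.

*Step 6: conclusion.* By (4), at most $CkL$ scales have an active cell. Summing all the contributions to (2),

$$M\le CkL^{3/2}\bar H+\mathrm{poly}\cdot M L^{3/2}P^{-1/2}.$$

Take $P=k^{C_1}$, with $C_1$ a sufficiently large absolute constant. The last term is then at most $M/2$, so

$$M\le Ck\log^{3/2}k\,\big(H+\sqrt k\,Mp^{1/18}\big).$$

Take $p=k^{-C_2}$, with $C_2$ large enough to absorb the second term in the same way. Every $H$ with $\Pr[\max_\theta|f(X_\theta)|>H]\le p$ then satisfies $M\le C_3Hk\log^{3/2}k$. Hence this probability exceeds $p$ for

$$H=\frac{M}{2C_3k\log^{3/2}k}.$$

The four quarter arcs of $\theta\mapsto X_\theta$ have the same law. On the first arc, $X_\theta$ is a point of $[X,Y]$ multiplied by $\cos\theta+\sin\theta\le\sqrt2$. So $\max_{[X,Y]}|f|\ge H/\sqrt2$ with probability at least $p/4$. This is the first claim.

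For the second claim, return to the original dimension $d$. We have $\max(|X|,|Y|)\le C\sqrt{d\log k}$ except with probability $p/8$. So the normalized maximizer has value at least $M/\kappa$ with probability at least $p/8$. Repeat independently and keep the best unit vector. ∎

**Proof of Corollary 4.5.** The losses $s\mapsto|T(x_t)-S_s(x_t)|$ are convex, $G$-Lipschitz and at most $\Delta(s)$. With the stated step sizes, projected subgradient descent has regret at most $\frac32DG\sqrt l$ on every such sequence [Zin03].

The generator uses fresh randomness at each step. So with probability $1-\beta$, the loss at every step $t$ is at least $\Delta(s_t)/\kappa$. Average over $t$ and use the convexity of $\Delta$. ∎

## Appendix C. Proofs for the Limits

**Proof of Theorem 5.1.** (a) Let $n=k/3$, $\delta=4/B$ and $\tau(t)=(1-|t|/\delta)_+$. The function $\tau$ uses three ReLUs and has path norm $4/\delta$. Take

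$$f(x)=\frac1n\sum_{i\le n}\big(\tau(x_i)-\mathbb E\tau(\xi)\big).$$

The Gaussian density is below $0.4$. So $\mathbb E\tau(\xi)\le0.4$, and $\mathbb Ef^2\le0.4\cdot\frac23\delta/n=3.2/(kB)$.

(b) Let $\phi$ be the piecewise linear interpolant of

$$\phi(j)=(-1)^j\binom{2q}{q+j}\Big/\binom{2q}{q},\qquad j\in\mathbb Z.$$

Then $|\phi|\le\phi(0)=1$. It is a combination of $2q+3$ ReLUs with coefficients of modulus at most 4. Its Fourier transform satisfies

$$\hat\phi(\omega)=\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^2\frac{(2\sin(\omega/2))^{2q}}{\binom{2q}{q}}\in[0,\omega^{2q}].$$

Hence, for $u\ge\sqrt{8q}$,

$$0\le\mathbb E\phi(u\xi)\le\frac1{2\pi}\int\omega^{2q}e^{-u^2\omega^2/2}d\omega\le\Big(\frac{2q}{u^2}\Big)^q\le4^{-q}.$$

Since $\phi$ is supported on an interval of length $2q+2$, we also have $\mathbb E\phi(u\xi)^2\le2q/u$.

Fix a $q$-dimensional subspace. Draw $x_0$ uniformly from its unit ball, and draw independent standard Gaussian vectors $w_1,\dots,w_n$ in it, where $n=\lfloor k/(2q+3)\rfloor$. With $s=B/(80q^{3/2})$, set

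$$f(x)=\frac1n\sum_{i\le n}\phi\big(s\langle w_i,x-x_0\rangle\big).$$

Then $f(x_0)=1$, and the expected path norm is at most $4(2q+3)s\sqrt q\le B/4$.

Fix $x$. Its projection onto the subspace lies within $\frac12$ of $x_0$ with probability at most $2^{-q}$. Otherwise, given $x_0$, the summands are independent copies of $\phi(u\xi)$ with $u\ge s/2\ge\sqrt{8q}$. So

$$\mathbb Ef(x)^2\le2^{-q}+16^{-q}+\frac{4q}{ns}\le\frac{Cq^{7/2}}{kB}.$$

Integrate over $\mu$, and apply Markov's inequality to the path norm and to $\mathbb E_\mu f^2$. ∎

**Proof of Theorem 5.2.** We use the following consequence of [GR09]. For every fixed $c$, given a system of linear equations with integer coefficients, it is NP-hard to distinguish two cases:

- YES: some point satisfies at least half of the equations.
- NO: no real point satisfies more than a $2^{-c}$ fraction of them.

Take such a system in $n$ variables, with $c$ a large integer. Let $N=2^t$ be an upper bound on its bit length, at most polynomial in that length, and assume $N$ is large.

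*Amplification.* Draw $K=N^{c+2}$ independent uniform $t$-tuples of equations. Combine the members of the $j$-th tuple into one equation $\langle\alpha_j,z\rangle=\beta_j$, using independent uniform coefficients from $\{1,\dots,U\}$, where $U=100(K+1)^{n+1}$. Let $\mathrm{OPT}$ be the largest number of combined equations that hold at one real point.

In the YES case, a fixed good point satisfies a whole tuple with probability at least $1/N$. So $\mathrm{OPT}\ge K/(2N)$ with high probability.

In the NO case, the set of original equations satisfied by a point is determined by at most $n$ independent ones among them. So there are at most $2^{N^2}$ such sets. The expected number of tuples contained in a given set is at most $KN^{-c}=N^2$. By the Chernoff bound, that number reaches $6N^2$ with probability at most $2^{-6N^2}$. Hence, with high probability, no point satisfies $6N^2$ whole tuples.

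A point may also satisfy a combined equation without satisfying its whole tuple. Consider a consistent set of at most $n$ combined equations, with solution space $\mathcal A$, and a further index $j$. If tuple $j$ does not hold identically on $\mathcal A$, its combination holds identically on $\mathcal A$ with probability at most $1/U$. By a union bound, with probability $0.99$ this never happens.

On that event, suppose a point $z$ satisfied $n+1$ combined equations but none of their whole tuples. Imposing these equations one at a time would lower the dimension $n+1$ times while keeping $z$ in the solution space, which is impossible. So $\mathrm{OPT}\le7N^2$ in the NO case.

*The network.* By Cramer's rule, we can compute rationals $R,\tau>0$ of polynomial bit length with two properties:

- every consistent subsystem of the combined equations has a solution of norm at most $R$;
- every inconsistent subsystem has some residual at least $\tau$ at each point.

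For $(y,y_0)\in\mathbb R^{n+1}$, put $\ell_j=(R\langle\alpha_j,y\rangle-\beta_jy_0)/\tau$ and

$$f(y,y_0)=\sum_{j\le K}\big[\sigma(\ell_j+y_0)+\sigma(\ell_j-y_0)-2\sigma(\ell_j)\big]=\sum_{j\le K}\big(|y_0|-|\ell_j|\big)_+ .$$

When $y_0\neq0$, the nonzero terms have residual below $\tau$ at $z=Ry/y_0$, so they form a consistent subsystem. Thus $0\le f\le\mathrm{OPT}\cdot|y_0|$. Evaluating $f$ at $(z/R,1)$, for an optimal $z$ of norm at most $R$, shows that

$$\mathrm{OPT}/\sqrt2\le M\le\mathrm{OPT}.$$

This network has $k=3N^{c+2}$ neurons and dimension $d\le N+1$. The values of $M$ in the two cases differ by a factor of at least $N^{c-1}/40$. For large $c$, this exceeds $k^{1-\varepsilon}d^A$. The assumed algorithm would therefore distinguish the two cases. ∎

**Proof of Proposition 5.3.** (a) Run the algorithm on the zero function, and draw $w$ uniformly from the unit sphere, independently of the run. Each query $x$ has $\langle w,x\rangle>\frac12$ with probability at most $e^{-d/(8\rho^2)}$. If this happens for no query, the run on the neuron is identical. Take a union bound and fix the best $w$.

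(b) For $s\in\{\pm1\}^d$, let $f_s(x)=\sigma(1-\|\sqrt d\,x-s\|_1)$. Then $f_s(s/\sqrt d)=1$, and $f_s$ vanishes outside the open orthant of $s$. One of these $2^d$ disjoint orthants has $\mu$-measure at most $2^{-d}$.

(c) Take $f$ from the proof of Theorem 5.2. The network $\sigma(f-7N^2|y_0|)$ has two hidden layers. With probability at least $0.9$, it vanishes identically in the NO case and does not in the YES case. A generator with any finite approximation factor would tell the two cases apart. ∎
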